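# Proper Dual Losses for Calibration: Only the Strongest Competitors Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification loss is proper when the true class posterior minimizes its conditional risk. With three or more classes, cross-entropy is essentially the only proper loss that reads just the probability of the true class. The dual focal loss reads a second probability, the one ranked just below the true class. We ask which extra probabilities a proper loss can use, and answer for label-symmetric losses that read $m$ competitors among $K\ge m+3$ classes. Suppose the loss is continuous and selects competitors by rank, or is continuously differentiable and selects them by any rule. Then it can only use the $m$ largest competitors, and it is an affine function of cross-entropy whenever no probability exceeds $1/(m+1)$. Both bounds are sharp. For $m=1$ we list all such losses. One of them is strictly proper and equals focal loss whenever the true class has probability at least $1/2$. In contrast, the next-ranked probability is of no use to a proper loss, even a discontinuous one.

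## 1 Introduction

Neural classifiers often report confidence scores that exceed their accuracy (Guo et al., 2017). Training with focal loss reduces this tendency (Lin et al., 2017; Mukhoti et al., 2020), but moves the risk minimizer away from the true posterior (Charoenphakdee et al., 2021). Tao et al. (2023) attribute the difficulty to the fact that such losses see only one output of the network. Their Dual Focal Loss (DFL) also sees the largest output below that of the true class. They aim to shrink the region in which the risk minimizer is under-confident, and their ablation study tries several other choices of the second output.

A strictly proper loss has no over-confident or under-confident region at all. One output is not enough to build such a loss unless it is cross-entropy, while all $K$ outputs allow many, such as the Brier loss. DFL suggests a question between these extremes. *If a proper loss may read a few competing probabilities, selected according to the prediction itself, which ones can it use, and what can it do with them?*

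We find that the designer has no choice about the selection. Our contributions are: **(1)** We characterize the continuous symmetric proper losses that read $m$ competitors by rank, for every $K\ge m+3$, and show that they use only the largest ones. For smooth losses the selection rule can be arbitrary. **(2)** We give all of these losses explicitly for $m=1$, including a strictly proper dual version of focal loss. **(3)** We show, with no regularity assumption, that the selection made by DFL and its ablated variants admits only cross-entropy plus a rank penalty.

## 2 Related Work

The first relevant line of work concerns local scoring rules. The uniqueness of the logarithmic score among proper losses that read one probability goes back to Shuford et al. (1966), Savage (1971) and Bernardo (1979). Parry et al. (2012) and Ehm and Gneiting (2012) study rules that read derivatives of a density.

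The closest earlier result is due to Dawid et al. (2012). They characterize continuously differentiable proper rules in which each label reads a *fixed* set of neighbours, under a separation condition on these sets. A fixed system of neighbours that is symmetric in the labels is empty or complete, so it cannot express a dual loss. Their theory can be applied to one ordering of the probabilities at a time. However, the separation condition fails when all labels read a common competitor, which is the structure that we find to be forced. We borrow their use of homogeneous Bayes risks and commuting derivatives. Our new ingredient is an analysis of what ties between probabilities impose.

The second line concerns focal losses. Charoenphakdee et al. (2021) and Komisarenko and Kull (2024) recover the posterior from the focal minimizer through a map that involves all $K$ outputs. Zhou et al. (2025) interpret the dual logit as the strongest competitor and note that the released DFL code behaves differently. Our results cover both interpretations.

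The third line builds losses from rankings. Examples are the top-$k$ losses of Lapin et al. (2016), the top-list scores of Resin (2023), and proper losses with a constant misclassification penalty (Ahmadian, 2026). These works construct and analyse particular families. We determine which dependence on the competitors is possible.

## 3 Methodology

### 3.1 Problem Formulation

Let $\Delta$ be the set of strictly positive probability vectors on $K$ classes, and write $q_{(1)}\ge\dots\ge q_{(K)}$ for the sorted entries of $q\in\Delta$. As in Tao et al. (2023), "logit" refers to an entry of $q$. A loss is a map $\ell:\Delta\to\mathbb R^K$, where $\ell_y(q)$ is the penalty when the true label is $y$. The other labels are the *competitors*. The loss is *symmetric* if it is unchanged when the labels in $q$ and $y$ are permuted together.

**Selection by rank.** A loss *reads $m$ competitors by rank* if each rank $r$ has a set $N_r$ of at most $m$ other ranks with the following property. When the entries of $q$ are distinct, the loss of the label ranked $r$ is a function of $q_{(r)}$ and $(q_{(j)})_{j\in N_r}$. This function may depend on $r$. For example, DFL assigns
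$$-\bigl(1-q_{(r)}+q_{(r+1)}\bigr)^\gamma\log q_{(r)},\qquad\text{with } q_{(K+1)}=0,$$
and so reads one competitor by rank.

**Selection by an arbitrary rule.** A loss *reads $m$ competitors by an arbitrary rule* if there are finitely many continuous functions $F$ such that, for every $q$ and $y$,
$$\ell_y(q)=F(q_y,q_{j_1},\dots,q_{j_m})$$
for one of these functions and some competitors $j_1,\dots,j_m$. Nothing is assumed about how they are chosen.

### 3.2 A Proper Dual Focal Loss

Take $\lambda\ge0$ and a continuous nonincreasing function $f$ on $(0,1)$ with
$$f(t)=f(\tfrac12)-\lambda\log(2t)\qquad\text{for }t\le\tfrac12 .$$
Define
$$\ell_y(q)=f(q_y)+g\Bigl(\max_{j\ne y}q_j\Bigr),\qquad g(t)=\lambda\log(2-2t)-\int_{1/2}^{t}\frac{s}{1-s}\,df(s).\tag{1}$$
The two terms of $g$ cancel for $t\le1/2$. The Stieltjes integral is the classical relation between the two branches of a proper binary loss (Shuford et al., 1966; Savage, 1971).

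We call (1) the *proper dual focal loss* when, for some $\gamma>0$,
$$f(t)=-(1-t)^\gamma\log t\quad(t\ge\tfrac12),\qquad\lambda=2^{-\gamma}(1+\gamma\log2).$$
For $\gamma=2$, writing $t=\max_jq_j$, it has the closed form
$$\ell_y(q)=\begin{cases}-(1-q_y)^2\log q_y,& q_y\ge\frac12,\\[3pt] \frac14\log2-\lambda\log(2q_y),& t\le\frac12,\\[3pt] t-t^2\log t-\frac12-\lambda\log\dfrac{q_y}{1-t},& q_y<\frac12\le t.\end{cases}$$
It down-weights easy examples exactly as focal loss does. The term that reads the strongest competitor removes the resulting bias.

## 4 Theoretical Evidence

### 4.1 Instance-wise Conditional Risk

For a posterior $\eta\in\Delta$, the conditional risk of $q$ is $\sum_y\eta_y\ell_y(q)$. The loss is *proper* if $q=\eta$ is always a minimizer, and *strictly proper* if it is always the only one. The minimum $H(\eta)$ is the *Bayes risk*. For cross-entropy it is the Shannon entropy $S$. We consider two hypotheses:

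- **(A)** $\ell$ is continuous and reads $m$ competitors by rank.
- **(B)** $\ell$ is continuously differentiable and reads $m$ competitors by an arbitrary rule.

**Theorem 1.** *Let $m\ge0$ and $K\ge m+3$. Let $\ell$ be a symmetric proper loss satisfying (A) or (B). Then there are $\lambda\ge0$ and a function $\Psi$ such that*
$$H(q)=\lambda S(q)+\Psi\bigl(q_{(1)},\dots,q_{(m)}\bigr).\tag{2}$$
*Moreover:*

*(a) If $y$ has rank $r$, then $\ell_y(q)+\lambda\log q_y$ depends only on $q_{(1)},\dots,q_{(m)}$ and $\min(r,m+1)$. In particular, $\ell_y$ is a function of $q_y$ and the $m$ largest competing probabilities.*

*(b) There is a constant $c$ such that $\ell_y(q)=c-\lambda\log q_y$ whenever $\max_jq_j\le1/(m+1)$.*

*Conversely, every concave $C^1$ function of the form (2) is the Bayes risk of exactly one proper loss. That loss is symmetric and satisfies (A).*

The proof is in Appendices A and B. The case $m=0$ is the classical uniqueness of cross-entropy for continuous symmetric losses. Since $m=K-3$ is allowed, ignoring just two competitors at each rank already forces the loss to ignore the two weakest.

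### 4.2 Which Dual Logit Can Be Used

For one competitor the classification is explicit.

**Theorem 2.** *Let $K\ge4$. The symmetric proper losses satisfying (A) with $m=1$ are exactly the losses (1). Such a loss is strictly proper if and only if $f$ is strictly decreasing.*

**Corollary 1.** *Let $K\ge4$ and $\gamma>0$. The proper dual focal loss is the only symmetric proper loss that satisfies (B) with $m=1$ and equals focal loss whenever $q_y\ge1/2$. It is strictly proper.*

The proofs are in Appendix C. Theorem 2 says that the second logit can matter only when a wrong class holds more than half of the probability. On correctly classified examples, these losses depend on $q_y$ alone, so none of them rewards the gap between the true class and the runner-up.

DFL is discontinuous at ties, so its selection needs a separate result.

**Theorem 3.** *Let $\ell$ be a symmetric proper loss, not necessarily continuous. Suppose that one of the following holds on predictions with distinct entries.*

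*(a) $m\ge1$, $K\ge2m+2$, and the loss at each rank $r$ is a function of $q_{(r)},\dots,q_{(\min(r+m,K))}$.*

*(b) $K\ge3$, and the loss at each rank $r$ is a function of $q_{(r)}$ and the mean of the probabilities below it, if there are any.*

*Then there are $\lambda\ge0$ and $c_1\le\dots\le c_K$ such that, on these predictions, the loss at rank $r$ is $c_r-\lambda\log q_{(r)}$.*

The proof is in Appendix D. It adapts the commuting-derivative argument of Dawid et al. (2012, Section 5). The theorem covers the selection of DFL for $K\ge4$, and every selection in the ablation study of Tao et al. (2023) for $K\ge8$. Whatever formula is applied to these logits, a proper loss has the gradient of a multiple of cross-entropy away from ties.

## 5 Ablation Study

We test the hypotheses and constants of Theorem 1 on exact examples.

**Number of classes.** If $K=m+2$, then $q_y$ and any $m$ competitors determine $q$. The Brier loss then satisfies (A) and (B), but violates conclusion (b) near the uniform prediction. So the bound $K\ge m+3$ is sharp.

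**Confidence threshold.** For $m\ge1$, take
$$H(q)=S(q)-\sum_i\Bigl(q_i-\frac1{m+1}\Bigr)_+^3 .$$
This function is concave and $C^2$. It has the form (2), because at most $m$ entries exceed $1/(m+1)$. It differs from $S$ as soon as one entry does, so the threshold is sharp.

**Continuity.** The function $H(q)=S(q)+\sqrt{q_{(K)}}$ is concave and symmetric. It therefore generates a symmetric proper loss (Resin, 2023, Proposition 4.1). Away from ties, this loss is
$$-\log q_y+\frac{\sqrt{q_{(K)}}}{2}+\frac{\mathbb 1\{y\text{ is ranked last}\}}{2\sqrt{q_{(K)}}}.$$
It reads only the weakest competitor. So continuity cannot be dropped from (A).

## 6 Conclusion

A second logit does allow proper losses other than cross-entropy. Under our regularity hypotheses it must be the strongest competitor, and it acts only on confident mistakes. With $m$ competitors, the loss must use the $m$ strongest. These results concern the population risk. We report no experiments and make no claim about finite-sample calibration error, where an improper loss may help. We leave open whether Theorem 1 holds for losses that are merely continuous and use an arbitrary selection rule.

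## Appendix A. Two Lemmas on Ties

For $x\in(0,\infty)^K$, put $|x|=\sum_ix_i$, $\ell(x)=\ell(x/|x|)$ and $H(x)=x\cdot\ell(x)$. Properness means that $H(x)=\min_{x'}x\cdot\ell(x')$. Hence $H$ is concave and homogeneous of degree one, and $\ell(x)$ is a supergradient of $H$ at $x$ (McCarthy, 1956; Hendrickson and Buehler, 1971).

It follows that $\ell=\nabla H$ wherever $H$ is differentiable, and in the sense of distributions. If $\ell$ is continuous, then $H$ is $C^1$. Conversely, the gradient of a concave homogeneous $C^1$ function is a proper loss, and it is strictly proper exactly when the function is strictly concave on $\Delta$. The extended entropy is $S(x)=-\sum_ix_i\log(x_i/|x|)$, with
$$\partial_iS=-\log(x_i/|x|),\qquad\partial_i\partial_jS=1/|x|-\delta_{ij}/x_i .$$

By symmetry we work on
$$C=\{x_1>\dots>x_K>0\},\qquad\bar C=\{x_1\ge\dots\ge x_K>0\},$$
where indices are ranks. A *transfer* is a move along $e_a-e_b$. Higher derivatives are taken as distributions, so they commute. A continuous function with zero derivative in a fixed direction on $C$ is constant on all segments of $\bar C$ in that direction.

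For distinct $r,a,b$, we write
$$[r\mid a,b]\quad\text{to mean}\quad\partial_r(\partial_a-\partial_b)H=0\ \text{ on }C.$$
This holds whenever $\ell_r$ is unchanged by transfers between $a$ and $b$.

**Lemma 1.** *Let $0\le\alpha<\beta\le\infty$, $T>0$, and*
$$\Sigma=\Bigl\{z\in\mathbb R^n:\ \beta>z_1\ge\dots\ge z_n>\alpha,\ \sum_iz_i=T\Bigr\}.$$
*Let $u$ be $C^1$ near $\Sigma$, with $\partial_iu=\partial_{i+1}u$ at the points of $\Sigma$ where $z_i=z_{i+1}$.*

*(i) If $a<b$ and $\partial_au=\partial_bu$ on $\Sigma$, then $\partial_au=\partial_{a+1}u=\dots=\partial_bu$ on $\Sigma$.*

*(ii) If in addition $\beta\ge T$, then $\partial_au=\partial_{a+1}u=\dots=\partial_nu$ on $\Sigma$.*

*(iii) If $\beta\ge T$, $d\ge2$, and at each point of $\Sigma$ some $d$ partial derivatives agree, then the last $d$ agree throughout $\Sigma$.*

*Proof.* At each point, group the indices into classes on which the partial derivatives of $u$ agree. Suppose that two given indices are in different classes somewhere. We will find a point where they are still in different classes, every class is an interval, and, if $\beta\ge T$, every class with at least two elements contains $n$. Each of the three statements then follows by contradiction.

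Let $\Sigma^\circ$ be the set of points without ties, which is dense in $\Sigma$. Among the points of $\Sigma^\circ$ that separate the two given indices, choose $z$ with the largest number of classes. Near $z$ the classes can only split, so by maximality they do not change.

Let $V$ be the span of the transfers within these classes. Near $z$, the restriction of $u$ to $\Sigma$ is invariant under $V$. Hence all differences $\partial_pu-\partial_{p'}u$ are locally constant along $V$. The same argument applies at every point of $(z+V)\cap\Sigma^\circ$ where these differences have the same values as at $z$. Such points thus form an open and closed subset of a convex set. So the differences are constant on $(z+V)\cap\Sigma^\circ$, and by continuity on $(z+V)\cap\Sigma$. Consequently, transfers within classes starting from $z$ cannot create a tie between adjacent indices of different classes.

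Suppose $p<p'$ are consecutive members of a class and $p'>p+1$. Moving mass from $p$ to $p'$ eventually creates the tie $z_p=z_{p+1}$ or $z_{p'-1}=z_{p'}$, which is impossible. So every class is an interval.

Suppose $\beta\ge T$ and a class is $\{p,\dots,p'\}$ with $p<p'<n$. Move mass from $p'$ to $p$. The bound $\beta$ is never reached, since the coordinates are positive with sum $T$. We therefore reach $z_{p'}=z_{p'+1}$ or $z_{p-1}=z_p$, which is again impossible. ∎

**Lemma 2.** *Let $H$ be symmetric and $C^1$, and suppose $[r\mid a,b]$ with $a<b$.*

*(i) Let $I$ be the interval containing $r$ among $\{s<a\}$, $\{a<s<b\}$ and $\{s>b\}$. Then $[s\mid a,b]$ for all $s\in I$.*

*(ii) If $r<a$, then $[r\mid a,a+1]$. If $r>b$, then $[r\mid j,j+1]$ for all $a\le j\le r-2$.*

*Proof.* (i) Fix $x\in C$ and a small $t>0$. Regard $u=H(x+t(e_a-e_b))-H(x)$ as a function of $z=(x_i)_{i\in I}$, with the other coordinates frozen. Its domain is the set where both arguments lie in $\bar C$. This is the set of nonincreasing vectors with entries in a fixed real interval. There $\partial_ru=0$, and so by symmetry $\partial_iu=0$ whenever $z_i=z_r$.

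Replace $z_i$ by $\min(z_i,\tau)$ for $i\ge r$, and decrease $\tau$ from $z_r$ to the smallest entry. Then replace every $z_i$ by $\max(z_i,\tau)$, and increase $\tau$ from the smallest entry until the vector is constant. Along this path only coordinates equal to the $r$th one move, so $u$ does not change. Likewise $u$ does not change along the line of constant vectors. Hence $u$ is constant. Differentiating in $z_s$ gives $[s\mid a,b]$.

(ii) Fix $x\in C$ and a small $t>0$. Regard $u=H(x+te_r)-H(x)$ as a function of the coordinates on the side of $r$ containing $a$ and $b$. It satisfies $\partial_au=\partial_bu$, and symmetry gives the tie condition of Lemma 1. If $r<a$, apply Lemma 1(i) with $\alpha=0$ and $\beta=x_r$. If $r>b$, apply Lemma 1(ii) with $\alpha=x_r+t$ and $\beta=\infty$. ∎

## Appendix B. Proof of Theorem 1

**Reduction of (B) to (A).** Fix $y$. The finitely many closed sets
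$$\{q:\ell_y(q)=F(q_y,q_{j_1},\dots,q_{j_m})\}$$
cover $\Delta$, so the union of their interiors is dense. In each interior, the partial derivatives of $\ell_y$ with respect to the unused competitors agree. There are at least $d=K-1-m\ge2$ such competitors. The condition that some $d$ competitor derivatives agree is closed, so it holds everywhere.

Now fix $q_y$. Apply Lemma 1(iii) to $\ell_y$ as a function of the sorted competitors, with $\alpha=0$, $\beta=\infty$ and $T=1-q_y$. It shows that $\ell_y$ is unchanged by transfers among the $d$ smallest competitors. So $\ell_y$ is a function of $q_y$ and the $m$ largest competitors, and (A) holds.

From now on assume (A), and put $w_j=(\partial_j-\partial_{j+1})H$. By symmetry, $w_j=0$ where $x_j=x_{j+1}$. We will use the following fact repeatedly.

**(W)** A continuous function that vanishes where $x_j=x_{j+1}$ and does not depend on $x_{j+1}$ is zero. To see this, raise $x_{j+1}$ to $x_j$.

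**Step 1: the last rank.** Since $K\ge m+3$, every rank $r$ has a pair $a<b$ outside $N_r\cup\{r\}$, and then $[r\mid a,b]$. For $r=K$ we can choose $a\le m+1$, and Lemma 2(ii) gives $[K\mid a,a+1]$.

Let $k\le m+1$ be the least index with $[K\mid k,k+1]$. Parts (ii) and (i) of Lemma 2 give
$$\partial_sw_j=0\qquad\text{for all }j\ge k\text{ and }s\ge j+2.\tag{3}$$
Next take a pair $a<b$ with $[k+1\mid a,b]$. If $b\le k$, Lemma 2 gives $[k+1\mid a,a+1]$ and then $[K\mid a,a+1]$. Since $a<k$, this contradicts the choice of $k$. Hence $b\ge k+2$.

**Step 2: a second derivative that depends on one coordinate.** We will find $j$ with $k\le j\le K-2$ and an open convex cone $D\subseteq C$ on which
$$\theta=\partial_{j+2}w_{j+1}\qquad\text{satisfies}\qquad\partial_i\theta=0\ \text{ for all }i\ne j+2.$$
For any such $j$, equation (3) gives $\partial_i\theta=0$ for $i\ge j+3$. It also gives
$$(\partial_j-\partial_{j+1})\theta=(\partial_{j+1}-\partial_{j+2})\,\partial_{j+2}w_j=0.$$
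It therefore suffices to treat all $i<j$ and one of $i=j$, $i=j+1$.

*Case 1: $a\ge k$.* If $a\ge k+2$, put $j=a-1$. Lemma 2(ii) gives $[k+1\mid j+1,j+2]$.

If $a=k$, put $j=k$. From $[k+1\mid k,b]$ and (3),
$$\partial_k\partial_{k+1}H=\partial_{k+1}\partial_bH=\partial_k\partial_bH.$$
Thus $[k\mid k+1,b]$, and Lemma 2(ii) gives $[k\mid j+1,j+2]$.

In both situations, Lemma 2(i) yields $\partial_iw_{j+1}=0$ for all $i\le j$. We take $D=C$.

*Case 2: $a<k$.* Put $j=b-2\ge k$. Lemma 2(i) gives $[j+1\mid a,j+2]$, that is,
$$\partial_{j+1}\partial_aH=\partial_{j+1}\partial_{j+2}H.\tag{4}$$
Applying $\partial_j-\partial_{j+1}$ and using (3), we get $\partial_{j+1}\partial_aw_j=0$. So for small $t>0$, the difference $w_j(x+te_a)-w_j(x)$ does not depend on $x_{j+1}$. It vanishes by (W). This proves $[a\mid j,j+1]$, and Lemma 2(i) gives $\partial_iw_j=0$ for all $i<j$. Together with (3), this shows that
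$$w_j\text{ depends only on }x_j\text{ and }x_{j+1}.\tag{5}$$

Let $D=\{x\in C:x_{j-1}>3x_j\}$. Fix $x\in D$, $i<j$ and a small $t>0$. Apply Lemma 1(ii) to $H(x+te_i)-H(x)$ as a function of $(x_j,x_{j+1},x_{j+2})$, with
$$\alpha=x_{j+3},\qquad\beta=x_{j-1},\qquad T=x_j+x_{j+1}+x_{j+2}<\beta .$$
Here $x_{K+1}=0$, and the first two partial derivatives agree by (5). We obtain $\partial_iw_{j+1}=0$ on $D$ for every $i<j$. Hence $\partial_i\theta=0$ on $D$ for these $i$. Finally, (4) gives
$$\partial_{j+1}\theta=\partial_{j+1}\partial_aw_{j+1}=0\quad\text{on }D.$$

**Step 3: subtracting the entropy.** The distribution $\theta$ is homogeneous of degree $-1$. By Step 2, Euler's identity reads $x_{j+2}\partial_{j+2}\theta=-\theta$ on $D$. Thus $x_{j+2}\theta$ has zero gradient on $D$ and equals a constant $\lambda$. Put
$$G=H-\lambda S,\qquad v_i=(\partial_i-\partial_{i+1})G=w_i+\lambda\log(x_i/x_{i+1}).$$
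The functions $v_i$ also satisfy (3) and vanish where $x_i=x_{i+1}$. On $D$ we have $\partial_{j+2}v_{j+1}=0$, so $v_{j+1}=0$ there by (W). Note that raising $x_{j+1}$ or $x_{j+2}$ preserves the inequality defining $D$.

For $k\le i\le K-2$, equation (3) gives
$$\partial_{i+1}v_i=(\partial_{i+1}-\partial_{i+2})v_i=(\partial_i-\partial_{i+1})v_{i+1}.\tag{6}$$
By (6) and (W), $v_j=0$ on $D$. In Case 2, (5) extends this to all of $C$.

Descending induction with (6) and (W) now gives $v_i=0$ on $C$ for $k\le i\le j$. Lemma 1(ii), applied to $G$ with $\alpha=0$ and $\beta=\infty$, gives the same for all $i\ge k$. Since $k\le m+1$,
$$\partial_{m+1}G=\dots=\partial_KG\quad\text{on }\bar C.\tag{7}$$

**Step 4: conclusions.** By (7), both $G$ and $\nabla G$ are unchanged by transfers among the last $K-m$ coordinates within $\bar C$. The points of $\bar C\cap\Delta$ with given first $m$ coordinates form a convex set. This proves (2). It also proves (a), because $\ell_r=-\lambda\log q_r+\partial_rG$. Along $e_{K-1}-e_K$, the function $G$ is constant and $S$ is strictly concave. Concavity of $H$ therefore forces $\lambda\ge0$.

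For (b), let $Z=\{q\in\bar C\cap\Delta:q_1=\dots=q_{m+1}\}$. By (7) and symmetry, all partial derivatives of $G$ agree on this convex set. So $G$ equals a constant $c$ on $Z$.

Take $q\in\bar C\cap\Delta$ with $q_1<1/(m+1)$. Let $\tau$ increase from $q_{m+1}$ to $q_1$. Replace $q_i$ by $\max(q_i,\tau)$ for $i\le m+1$, and scale the other coordinates down by a common factor to keep the sum equal to one. The factor stays positive because $(m+1)q_1<1$. Every moving coordinate either has index at least $m+1$ or is tied with coordinate $m+1$. Their partial derivatives agree, so $G$ is constant along this path, which ends in $Z$.

Hence $G(x)=c|x|$ whenever $\max_ix_i<|x|/(m+1)$. Taking gradients and using continuity proves (b).

For the converse, a concave $C^1$ function has $\nabla H$ as its only supergradient. This is a continuous proper loss, and it is symmetric because $H$ is. The form (2) implies (7), hence (a), and hence (A). ∎

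## Appendix C. Proofs of Theorem 2 and Corollary 1

Let $h(t)=-t\log t-(1-t)\log(1-t)$. Consider a function
$$H(q)=\lambda S(q)+c+\sum_i\psi(q_i),\qquad\psi\in C^1(0,1),\quad\psi=0\text{ on }(0,\tfrac12].\tag{8}$$
The gradient of its homogeneous extension is
$$\ell_y(q)=c-\lambda\log q_y+\psi'(q_y)+\sum_i\bigl(\psi(q_i)-q_i\psi'(q_i)\bigr).$$
At most one entry exceeds $1/2$. Writing $\Phi=\lambda h+c+\psi$, we get $\ell_y=f(q_y)+g(\max_{j\ne y}q_j)$, where
$$f=\Phi+(1-t)\Phi',\qquad g=\Phi-t\Phi'-c+\lambda\log(1-t).\tag{9}$$
Here $g=0$ and $f=c-\lambda\log t$ on $(0,1/2]$. The chain rule for entropy gives
$$H(q)=\Phi(q_i)+\lambda S(q_{-i})\qquad\text{when }q_i\ge\tfrac12,\tag{10}$$
where $S(q_{-i})$ is the homogeneous entropy of the other coordinates.

**Necessity.** Theorem 1 with $m=1$ gives (8) with $\lambda\ge0$. Along a segment directed towards the vertex $e_i$, the last term in (10) is affine. So $\Phi$ is concave on $[1/2,1)$. It is also concave on $(0,1/2]$ and is $C^1$, so $\Phi'$ is continuous and nonincreasing on $(0,1)$. From (9),
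$$df=(1-t)\,d\Phi',\qquad dg=-t\,d\Phi'-\frac{\lambda\,dt}{1-t}.\tag{11}$$
Thus $f$ is continuous and nonincreasing. Since $g(1/2)=0$, integrating (11) gives the formula for $g$ in (1).

**Sufficiency.** Given $\lambda$ and $f$ as in Section 3.2, define $\Phi$ by
$$\Phi(\tfrac12)=f(\tfrac12),\qquad\Phi'(t)=\int_{1/2}^t\frac{df(s)}{1-s}.$$
Then $\Phi$ is concave and $C^1$. On $(0,1/2]$ it equals $\lambda h+c$, with $c=f(1/2)-\lambda\log2$. Put $\psi=\Phi-\lambda h-c$ and define $H$ by (8). By (9) and (11), its gradient is the loss (1).

The function $H$ is concave on $\{\max_iq_i\le1/2\}$. By (10), it is also concave on each set $\{q_i\ge1/2\}$. These convex sets cover $\Delta$. On every segment $H$ is therefore $C^1$ and piecewise concave, hence concave. So the loss is proper, and it satisfies (A).

**Strictness.** If $f$ is strictly decreasing, then $\lambda>0$ and $\Phi$ is strictly concave. In (10), the first term is strictly concave along segments where $q_i$ varies, and the second is strictly concave along those where $q_i$ is fixed. All the pieces are thus strictly concave, and so is $H$.

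Conversely, strict concavity of $H$ forces $\lambda>0$ and strict concavity of $\Phi$ on $[1/2,1)$. By (11), $f$ is then strictly decreasing. ∎

**Proof of Corollary 1.** By Appendix B and Theorem 2, any loss with the stated properties has the form (1), and $f$ is the focal profile on $[1/2,1)$. When all competitors are equal, $\ell_y=f(q_y)$. Differentiability at $q_y=1/2$ therefore forces
$$\lambda=-\tfrac12f'(\tfrac12)=2^{-\gamma}(1+\gamma\log2).$$
With this choice, $f$ and $g$ are $C^1$, and so is $\ell_y=f(q_y)+\sum_{j\ne y}g(q_j)$. Hence (B) holds. The function $f$ is strictly decreasing, so the loss is strictly proper. ∎

## Appendix D. Proof of Theorem 3

Supergradients of a concave function are locally bounded and equal its gradient almost everywhere. Invariance of $\ell_r$ under a transfer thus implies the corresponding relation $[r\mid a,b]$, even without continuity. Write $H_{ij}=\partial_i\partial_jH$ on $C$.

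Under either hypothesis, $\ell_r$ is unchanged by transfers among the ranks above $r$. So for each $r\ge2$ there is a distribution $W_r$ with $H_{ir}=W_r$ for all $i<r$.

Under (b), $\ell_1$ is unchanged by all transfers among its competitors. This gives $W_2=\dots=W_K$.

Under (a), $\ell_1$ is unchanged by transfers among ranks $m+2,\dots,K$, so $W_{m+2}=\dots=W_K$. For $2\le r\le m+1$ we have $r+m<K$, so $[r\mid1,K]$ holds. This gives $W_r=H_{r1}=H_{rK}=W_K$.

In both cases, all off-diagonal entries $H_{ij}$ equal one distribution $W$. Put $\theta_j=W-H_{jj}$. For $s\ne j$, choose $i\notin\{j,s\}$. Then
$$\partial_s\theta_j=\partial_s(H_{ij}-H_{jj})=\partial_j(H_{si}-H_{sj})=0.$$
As in Step 3 of Appendix B, homogeneity gives $\theta_j=\lambda_j/x_j$ for a constant $\lambda_j$. Euler's identity for $\partial_jH$ reads
$$0=\sum_ix_iH_{ij}=|x|\,W-\lambda_j .$$
So all the $\lambda_j$ equal one number $\lambda$, and $H$ has the same Hessian as $\lambda S$. By homogeneity,
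$$H(x)=\lambda S(x)+\sum_rc_rx_r\quad\text{on }C,$$
and concavity gives $\lambda\ge0$. In particular $H$ is differentiable throughout $C$. Hence $\ell_r=c_r-\lambda\log q_r$ at every point of $C\cap\Delta$.

Finally, apply properness to $q\in C\cap\Delta$ and the prediction obtained by swapping its entries $r$ and $r+1$. By symmetry this gives $\ell_r(q)\le\ell_{r+1}(q)$. Letting $q_r/q_{r+1}\to1$ yields $c_r\le c_{r+1}$. ∎
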